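# The Minimal Packet Rate for Event-based Emulation of a Fast-sampled Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emulation-based event-triggered estimation, the gain of a centralized observer is retained, raw measurements are broadcast, and only the transmit decisions are designed. We determine how much communication any choice of these decisions can save when the steady-state Kalman filter of a linear Gaussian plant is sampled fast. We consider sampling time $h\to0$, scalar sensors with independent noise of variance $1/h$, and a lossless bus. The least number of packets per unit time that keeps the mean-square deviation from the filter at most $D$ is $(J(D)+o(1))/\sqrt{h\ln(1/h)}$, where $J(D)$ is the value of a minimum-fuel control problem. The lower bound holds for all causal triggers, including centralized ones, and local triggers attain it. An eigenvalue with real part $a>0$ forces $J(D)\ge 0.9241\ldots\sqrt a$ for every $D$, and this constant is sharp. The usual constant threshold on the innovation does much worse. On an exponentially unstable plant, it must send a fixed fraction of the samples to keep the deviation bounded as $h\to0$. Without process noise, the critical fraction for the busiest sensor is 12.4%, independently of the plant.

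**Keywords:** Event-based estimation, distributed estimation, Kalman filtering, communication lower bounds.

## 1 Introduction

Event-based estimators are meant to reduce the load on a shared network. A particularly simple design was proposed by Trimpe (2015). All agents on a common bus run a copy of a given centralized observer. A sensor broadcasts its measurement when this differs from the common prediction by at least a threshold, and the correction terms of the silent sensors are left out of the update. Neither the gains nor the packet contents are redesigned.

Trimpe proves that the resulting estimate stays within a bounded distance of the centralized one. The reduction in traffic is demonstrated by simulation. In his unstable example, about 80% of the communication is saved at little cost, but at very low rates a redesigned periodic scheme performs better. This raises the question of how far the savings can be pushed, either by tuning the thresholds or by replacing the trigger altogether.

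We answer this question for steady-state Kalman filters with Gaussian noise, scalar sensors, and a lossless bus, in the limit of small sampling time $h$. In this regime each measurement is noisy and receives a small gain. With $\Lambda=\ln(1/h)$, the results are as follows.

1. For every plant admitting a stable steady-state filter, and any number of sensors, the minimal packet rate at mean-square emulation error $D$ is $(J(D)+o(1))/\sqrt{h\Lambda}$. Central coordination of the triggers does not improve the constant (Theorem 2).
2. For an exponentially unstable plant, $J(D)$ has a positive floor, however large the tolerance $D$. We compute the floor when there is one unstable eigenvalue and all others are stable (Theorem 3).
3. A simple one-sided trigger attains the order $1/\sqrt{h\Lambda}$. It also bounds the emulation error for all disturbances, uniformly in $h$ (Theorem 1).
4. On an exponentially unstable plant, the trigger of Trimpe (2015) needs order $1/h$ packets per unit time to keep the mean-square error bounded. Without process noise, the critical transmit fraction of the busiest sensor is $0.124\ldots$ (Theorem 4).

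Thus a better trigger reduces the traffic by a factor of order $\sqrt{\Lambda/h}$ on unstable plants. Going below the rate in item 1 requires a change to the estimator or to the packet contents.

### 1.1 Related work

The measurement-based trigger was used for distributed estimation by Trimpe and D'Andrea (2011). The emulation results of Trimpe (2015, 2017) bound the error, but not the packet rate. Muehlebach and Trimpe (2018) synthesize gains and thresholds from sufficient LMI conditions. To our knowledge, a lower bound over all triggers has not been published for this architecture.

Rate formulas are available for estimators with time-varying gains. Wu et al. (2013) analyze an innovation threshold under a Gaussian approximation, and a truncated Gaussian moment like the one in Section 5 appears in their covariance recursion. Han et al. (2015) show that their closed-loop stochastic trigger has no critical communication rate. Optimal sampling has also been studied when a packet conveys the state or a full estimate (Åström and Bernhardsson, 2002; Rabi et al., 2012; Thelander Andrén et al., 2017). There, one packet removes the whole discrepancy. Here, a typical packet moves the estimate only by order $\sqrt h$.

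We use several existing ideas. Our limit problem is an ergodic singular control problem, whose one-dimensional solution by reflection and smooth fit is classical (Karatzas, 1983; Jack and Zervos, 2006). Cai et al. (2017) derive asymptotic lower bounds for tracking from such problems. Accumulating a discrepancy before acting on it is familiar from sigma-delta modulation and area-based triggers (Nguyen and Suh, 2008). Section 5 rests on the gain margin $1/2$ of optimal linear designs (Safonov and Athans, 1977) and on a noncentral chi-square identity (Bock, 1975).

### 1.2 Notation

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For a random sequence $Y$, let
$$\langle Y\rangle=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K \mathbb E\,Y(k),\qquad \|Y\|_{\rm rms}=\langle\|Y\|^2\rangle^{1/2}.$$
The same symbols denote time averages in continuous time. The variable $\xi$ is standard normal. Constants $c>0$ are independent of $h$ and may change from line to line. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and are uniform in time. A quantity is *negligible* if it is $O(h^m)$ for every $m$. Throughout, $h$ is sufficiently small.

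## 2 Preliminaries and Problem Formulation

### 2.1 Networked system

Fix $A\in\mathbb R^{n\times n}$, $Q\succeq0$, and $C\in\mathbb R^{N\times n}$ with rows $C_i$. The sampled plant and the $N$ sensors are
$$x(k)=A_hx(k-1)+v(k-1),\qquad y_i(k)=C_ix(k)+w_i(k),\tag{1}$$
with $A_h=e^{Ah}$. The noises are independent, white, zero-mean and Gaussian, with
$$\operatorname{Cov}v=\int_0^he^{At}Qe^{A^{\mathsf T}t}dt,\qquad \operatorname{Cov}w=I/h.$$
This is the usual sampled model of white sensor noise, with outputs scaled to unit noise intensity. A control input known to all agents cancels from the error equations and is omitted.

### 2.2 Centralized design

**Assumption 1.** The equation $AP+PA^{\mathsf T}-PC^{\mathsf T}CP+Q=0$ has a solution $P\succeq0$ for which $F=A-LC$ is Hurwitz, where $L=PC^{\mathsf T}$.

For detectable $(A,C)$, this holds if $Q\succ0$ or if $A$ has no eigenvalue on the imaginary axis. The columns of $L$ are denoted by $L_i$.

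The reference estimator is the steady-state Kalman filter
$$\hat x_{\rm c}(k)=A_h\hat x_{\rm c}(k-1)+L_h\nu(k),\qquad \nu(k)=y(k)-CA_h\hat x_{\rm c}(k-1).$$
It starts from a deterministic $\hat x_{\rm c}(0)$ with its error in steady state. The innovations $\nu(k)$ are then i.i.d. $\mathcal N(0,\Sigma)$. We write $\sigma_i^2=\Sigma_{ii}$ and $\Phi=(I-L_hC)A_h$.

After division by $h$, the discrete Riccati equation is a smooth perturbation of the one in Assumption 1. Its derivative at $P$ for $h=0$ is the invertible Lyapunov operator of $F$. The implicit function theorem therefore gives
$$L_h=hL+O(h^2),\qquad h\Sigma=I+O(h),\qquad \Phi=I+hF+O(h^2).\tag{2}$$
In particular, $\|\Phi^k\|\le ce^{-kh/c}$.

### 2.3 Problem statement

**Assumption 2.** The bus is lossless and instantaneous, and all agents start from the estimate $\hat x_{\rm c}(0)$.

Both assumptions are in force throughout. All agents then hold the same estimate, so the resets of Trimpe (2015) are not needed.

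Let $\gamma_i(k)\in\{0,1\}$ indicate that $y_i(k)$ is sent, and let $\Gamma(k)=\operatorname{diag}(\gamma_i(k))$. The event-based estimator is
$$\hat x(k)=A_h\hat x(k-1)+L_h\Gamma(k)r(k),\qquad r(k)=y(k)-CA_h\hat x(k-1).\tag{3}$$
The emulation error $e=\hat x_{\rm c}-\hat x$ satisfies $e(0)=0$ and
$$r(k)=\nu(k)+\mu(k),\qquad \mu(k):=CA_he(k-1),$$
$$e(k)=A_he(k-1)+L_h\big(\nu(k)-\Gamma(k)r(k)\big)=\Phi e(k-1)+L_h(I-\Gamma(k))r(k).\tag{4}$$

A *trigger* is any rule that selects $\Gamma(k)$ from $y(1),\dots,y(k)$ and an independent random seed. It is *local* if $\gamma_i(k)$ uses only the measurements of sensor $i$ up to time $k$ and the bus traffic before time $k$. Error and communication are measured by
$$\mathcal E=\langle\|e\|^2\rangle,\qquad \mathcal C=\frac1h\Big\langle\sum_i\gamma_i\Big\rangle .$$
By orthogonality, $\mathcal E$ is also the excess mean-square estimation error over the Kalman filter.

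We seek $\mathcal C^*(h,D)$, the infimum of $\mathcal C$ over all triggers with $\mathcal E\le D$. The infimum over local triggers is denoted by $\mathcal C^*_{\rm loc}(h,D)$.

## 3 Key Ideas: A One-sided Event Trigger

A trigger cannot change the size of a correction in (3), but it can wait for a large correction of the desired sign. In this section we show that such samples are frequent enough to steer the estimate.

### 3.1 Event trigger

Sensor $i$ can keep track of the residuals it has withheld:
$$q_i(k)=q_i(k-1)+h(1-\gamma_i(k))r_i(k),\qquad q_i(0)=0.$$
Summation by parts in (4) gives
$$e(k)=\Phi^ke(0)+\frac{L_h}{h}q(k)+\sum_{j=1}^{k-1}\Phi^{k-1-j}(\Phi-I)\frac{L_h}{h}q(j).\tag{5}$$
By (2), there is a constant $c_0$ such that
$$\|e(k)-\Phi^ke(0)\|\le c_0\max_{i,\;j\le k}|q_i(j)|.\tag{6}$$
It is therefore enough to keep the *sums* of withheld residuals small.

Let $\theta=\sqrt{\Lambda-8\ln\Lambda}$ and fix $b>0$. Sensor $i$ transmits at time $k$ if and only if one of the following holds:
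$$|q_i(k-1)|\ge b\quad\text{and}\quad \operatorname{sign}(q_i(k-1))\sqrt h\,r_i(k)\ge\theta,\tag{7a}$$
$$|q_i(k-1)+hr_i(k)|>2b.\tag{7b}$$
Rule (7a) produces almost all of the traffic, and (7b) is a safeguard.

### 3.2 Error and rate analysis

A *window* consists of $W=\lceil 1/(h\Lambda^2)\rceil$ consecutive steps. It is *typical* if, for every $i$:

- $\sqrt h|\nu_i(k)|\le\Lambda$ at each step;
- the sum of $h\nu_i(k)$ over each subinterval has modulus at most $\Lambda^{-1/4}$;
- for each sign, at least $\Lambda^{3/2}/(\sqrt h\,\theta)$ steps satisfy $\pm\sqrt h\,\nu_i(k)\ge\theta+1/\Lambda$.

**Lemma 1.** The probability that a given window is not typical is negligible.

*Proof.* The sums in the second condition have variance at most $2\Lambda^{-2}$. Gaussian tail bounds and a union bound show that the first two conditions fail with probability at most $cW^2e^{-\Lambda^{3/2}/4}$.

Since $e^{-\theta^2/2}=\sqrt h\,\Lambda^4$, each count in the third condition is binomial with mean at least $cW\sqrt h\Lambda^4/\theta\ge c\Lambda^2/(\sqrt h\theta)$. The Chernoff bound completes the proof. ∎

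If $\|e\|=O(\Lambda)$, then $\sqrt h|\mu_i|\le1/\Lambda$. The steps in the third condition then satisfy $\pm\sqrt h\,r_i\ge\theta$.

**Theorem 1.** Fix $\varepsilon\in(0,1]$ and set $b=\varepsilon/(2c_0)$. The local trigger (7) guarantees $\|e(k)\|\le\varepsilon$ for all $k$ and all measurement sequences. Under the model (1),
$$\limsup_{h\to0}\sqrt{h\Lambda}\;\mathcal C\le c/\varepsilon,$$
where $c$ is independent of $\varepsilon$.

*Proof.* Rule (7b) ensures $|q_i|\le2b$. Hence $\|e\|\le\varepsilon$ by (6), and $|\mu_i|\le c\varepsilon$. We drop the index $i$.

We first show that (7b) cannot hold at time $k$ if the window ending at $k$ is typical. For $k<W$, use the first window. In this window, all sums of $hr$ over subintervals have modulus at most $b/4$. Thus (7b) requires $|q(k-1)|>7b/4$. By symmetry, suppose $q(k-1)>7b/4$.

Let $j\ge\max\{0,k-W\}$ be minimal such that $q\ge b$ at all times $j,\dots,k-1$. Only positive residuals are sent at steps $j+1,\dots,k-1$. If $m$ of these steps satisfy $\sqrt h\,r\ge\theta$, then
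$$q(k-1)\le q(j)+b/4-m\sqrt h\,\theta .$$
If $j>k-W$, then $q(j-1)<b$, so $q(j)\le5b/4$ and $q(k-1)\le3b/2$. If $j=k-W$, then $m\sqrt h\theta\ge\Lambda^{3/2}-o(1)$, so $q(k-1)<0$. Both cases are contradictions. By Lemma 1, (7b) has negligible probability at every step.

To count the packets, write $q=q(k-1)$ and use
$$q(k)^2-q^2\le2hqr-2h\gamma qr+h^2r^2 .$$
We have $\mathbb E[qr]=\mathbb E[q\mu]\le cb\varepsilon$ and $h^2\mathbb E r^2=h(1+o(1))$. Under (7a), $qr\ge b\theta/\sqrt h$. The contribution of (7b) is negligible by the Cauchy–Schwarz inequality. Since $q$ is bounded, averaging over time yields
$$2b\theta\sqrt h\,\langle\gamma\rangle\le h\,(1+cb\varepsilon+o(1)).$$
Summing over the sensors and using $\theta/\sqrt\Lambda\to1$ proves the claim. ∎

**Remark 1.** The trigger $|r_i|\ge\delta_i$ can give the same worst-case guarantee only if $\delta_i=O(1)$ for each $i$ with $L_i\ne0$. Indeed, holding $r_i=\delta_i/2$ and all other residuals at zero for a short fixed time produces $\|e\|\ge c\delta_i$. Since $\sigma_i\sim h^{-1/2}$, such a sensor sends all but a fraction $O(\sqrt h)$ of its samples.

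## 4 The Minimal Packet Rate

We now show that the order in Theorem 1 cannot be improved, and we identify the exact constant for the mean-square criterion.

### 4.1 Limit problem

Let $B$ be a standard Brownian motion in $\mathbb R^N$, and consider
$$dX=AX\,dt+L(dB-u\,dt),\qquad X(0)=0.\tag{8}$$
A control $u$ is progressively measurable with respect to $B$, with $\mathbb E\int_0^T\|u\|^2dt<\infty$ for all $T$. Define
$$J(D)=\inf\big\{\langle\|u\|_1\rangle:\ \langle\|X\|^2\rangle\le D\big\}.$$

Since $A$ may be unstable, it is convenient to parametrize controls by $s=CX-u$. With $S(t)=B(t)+\int_0^ts\,dt'$, equation (8) becomes $dX=FX\,dt+L\,dS$. Hence
$$X(t)=e^{Ft}X(0)+LS(t)+\int_0^tFe^{F(t-t')}LS(t')\,dt'.\tag{9}$$

For $M>0$, the choice $s=-MS$ gives $\|S\|_{\rm rms}+\|X\|_{\rm rms}\le cM^{-1/2}$ and $u=CX+MS$. Taking $M$ proportional to $1/D$ shows that
$$J(D)\le c\,(D^{-1/2}+D^{1/2}).\tag{10}$$
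Convex combinations of controls show that $J$ is convex. It is therefore continuous on $(0,\infty)$.

**Theorem 2.** For every $D>0$,
$$\lim_{h\to0}\sqrt{h\Lambda}\;\mathcal C^*(h,D)=\lim_{h\to0}\sqrt{h\Lambda}\;\mathcal C^*_{\rm loc}(h,D)=J(D).$$
The limit is attained by local triggers that also guarantee $\|e(k)\|=O(\Lambda)$ for all measurement sequences.

The proof occupies the next two subsections.

### 4.2 Lower bound for arbitrary triggers

Consider triggers with $\mathcal E\le D$ along a sequence $h\to0$. We may assume that $\sqrt{h\Lambda}\,\mathcal C$ is bounded, so that $h\mathcal C\to0$.

*Step 1: Correction delivered by the packets.* For every trigger,
$$\gamma_i|r_i|\le\gamma_i\sigma_i\sqrt\Lambda+\big(|\nu_i|-\sigma_i\sqrt\Lambda\big)_++\gamma_i|\mu_i|.$$
The middle term has expectation at most $c\sigma_ie^{-\Lambda/2}/\Lambda=O(1/\Lambda)$. The last term has average at most $c\sqrt{h\mathcal CD}$. Therefore
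$$\langle\|\Gamma r\|_1\rangle\le\sqrt{h\Lambda}\;\mathcal C+o(1).\tag{11}$$

*Step 2: From a trigger to a control.* Construct $B$ with increments
$$\Delta B_k=B(kh)-B((k-1)h)=\sqrt h\,\Sigma^{-1/2}\nu(k),$$
interpolated by independent Brownian bridges. Put $s_0=0$ and $s_k=\mu(k)-\Gamma(k)r(k)$. Then $\|s_k\|_{\rm rms}=O(h^{-1/2})$, and (4) reads
$$e(k)=\Phi e(k-1)+L_h(\nu(k)+s_k).$$

Set $s(t)=s_k$ on $(kh,(k+1)h]$, define $X$ by (9), and let $u=CX-s$. This control is causal. By (2), up to remainders of rms size $O(h^{3/2})$,
$$X(kh)=e^{Fh}X((k-1)h)+L\Delta B_k+hLs_{k-1},$$
$$e(k)=e^{Fh}e(k-1)+L\Delta B_k+hLs_k .$$
Thus $Z(k)=X(kh)+hLs_k-e(k)$ satisfies $Z(k)=e^{Fh}Z(k-1)$ up to a remainder of the same size. This stable recursion has gain $O(1/h)$, so $\|Z\|_{\rm rms}=O(\sqrt h)$.

The term $hLs_k$ and the changes of $X$ and $e$ within one step also have rms size $O(\sqrt h)$. Consequently, for $t\in(kh,(k+1)h]$ and in the rms sense,
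$$X(t)=A_he(k-1)+O(\sqrt h),\qquad u(t)=\Gamma(k)r(k)+O(\sqrt h).$$
If the trigger is randomized, we average $u$ and $X$ over the seed. By Jensen's inequality, this increases neither $\langle\|u\|_1\rangle$ nor $\langle\|X\|^2\rangle$.

Together with (11), we obtain
$$J(D+o(1))\le\sqrt{h\Lambda}\;\mathcal C+o(1).$$
Continuity of $J$ gives the lower bound.

### 4.3 Local triggers attaining the bound

Fix $\eta>0$. We reduce a nearly optimal control to a finite description and then let the sensors execute it.

*Step 1: A periodic plan.* By continuity of $J$, there is a control with $\langle\|X\|^2\rangle<D$ and $\langle\|u\|_1\rangle<J(D)+\eta$. We can choose arbitrarily large $T$ such that $\mathbb E\|X(T)\|^2<D$, $\|e^{FT}\|\le1/2$, and both inequalities hold for the averages over $[0,T]$, with a margin independent of $T$.

Approximate $s$ in $L^2([0,T]\times\Omega)$ by a process that is constant on each of $n_0$ equal subintervals. Its value on a subinterval is a bounded Lipschitz function of $B$ at the grid points up to the left endpoint. Such processes are dense among the progressively measurable square-integrable ones. The quantities $X$, $X(T)$ and $u$ depend continuously on $s$ in $L^2$, so the inequalities are preserved.

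Repeat this plan on successive blocks of length $T$, using the increments of $B$ within each block. On block $j$, the state is a copy of the state on the first block plus the transient $e^{Ft}X(jT)$, and $\|X(jT)\|_{L^2}\le2\sqrt D$. The transient changes $X$ and $u$ by at most $cT^{-1/2}$ in rms, with $c$ independent of $T$. For large $T$, the repeated plan therefore satisfies
$$\langle\|X\|^2\rangle<D,\qquad\langle\|u\|_1\rangle<J(D)+\eta .\tag{12}$$
The plan is now fixed. Since $s$ is bounded, $X$ has bounded fourth moments.

*Step 2: The trigger.* A block consists of $K$ windows, where $K$ is a multiple of $n_0$ nearest to $T/(hW)$. Put
$$h'=T/(KW)=h(1+O(\Lambda^{-2})),$$
and construct $B$ as in Section 4.2 with $h'$ in place of $h$. The grid points of the plan are then window boundaries.

Within a block, we measure time, $B$, $S$ and $q$ from the start of the block. Let
$$\beta(k)=h\sum_{l=1}^k\nu(l)=\big(I+O(\Lambda^{-2})\big)B(kh').$$
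Both $e$ and $\beta$ are sums of shares that the sensors can compute locally:
$$e^{(i)}(k)=\Phi e^{(i)}(k-1)+L_h\mathbf 1_i(1-\gamma_i(k))r_i(k),$$
$$\beta^{(i)}(k)=h\sum_{l=1}^k\big(\mathbf 1_ir_i(l)-CA_he^{(i)}(l-1)\big).$$
Here $\mathbf 1_i$ is the $i$th unit vector. The shares $e^{(i)}$ start at zero and carry over between blocks. Sensor $i$ follows three rules.

1. **Safeguard.** It transmits whenever $|q_i(k-1)+hr_i(k)|>\Lambda$. This overrides the other rules.
2. **Announcement.** At the start of each window, it clips the coordinates of $e^{(i)}$ and $\beta^{(i)}$ to $[-1/h,1/h]$ and rounds them to multiples of $h$. It signals their binary digits in the first $O(\Lambda)$ steps, by transmitting its measurement for a one and staying silent for a zero. All sensors add the decoded shares to obtain $\hat e$ and $\hat\beta$. They evaluate the plan with $\hat\beta$ in place of $B$, obtaining $\hat s$, and set $\hat u=C\hat e-\hat s$.
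3. **Correction.** In the rest of the window, it transmits whenever $\operatorname{sign}(\hat u_i)\sqrt h\,r_i(k)\ge\theta$. It stops once the values $h|r_i(k)|$ sent under this rule add up to at least the quota $hW|\hat u_i|$.

The safeguard ensures $|q_i|\le\Lambda$. Moreover, $\|\Phi^{KW}\|\le3/4$. Applying (6) block by block shows that $e$ and all $e^{(i)}$ are $O(\Lambda)$ for every measurement sequence.

*Step 3: Execution of the plan.* Call a block *good* if all its windows are typical, $\|B\|\le\Lambda/2$ throughout, and $B$ varies by at most $h^{1/4}$ within each step. The probability that a block is not good is negligible.

Consider a good block, as long as the safeguard has not acted in it. The shares are $O(\Lambda)$ and are decoded with error $O(h)$. Hence $\hat s=s+O(1/\Lambda)$ and $\hat u=O(\Lambda)$, and the quotas are $O(1/\Lambda)$. By typicality, every quota is met within its window, with overshoot $O(\sqrt h\Lambda)$. The announcements contribute $O(\sqrt h\Lambda^2)$ to the sum of $h\Gamma r$ over a window.

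The first form of (4) now shows that $e$ varies by $O(\Lambda^{-1/4})$ within a window. Thus $\mu=C\hat e+o(1)$. Since $h(I-\Gamma)r=h\nu+h\mu-h\Gamma r$, the increment of $q-\beta$ over a full window is
$$hW\big(C\hat e+o(1)\big)-hW\hat u+O(\sqrt h\Lambda^2)=hW\big(s+o(1)\big).$$
Over part of a window, the increment is $o(1)$. Summing gives
$$q(k)=S(kh')+o(1).\tag{13}$$
In particular, $|q_i|\le\Lambda/2+O(1)$, so the safeguard does not act at the next step. By induction, (13) holds throughout every good block, whatever happened in earlier blocks.

*Step 4: Error and rate.* Let $Z(t)=e(\lfloor t/h'\rfloor)-X(t)$, and compare (5) with (9) on a good block. The kernels differ by $O(\Lambda^{-2})$, while $e(0)$ and $S$ are $O(\Lambda)$. Together with (13), this gives
$$Z(t)=e^{Ft}Z(0)+o(1),\qquad 0\le t\le T.$$
The event that the block is not good contributes negligibly in $L^2$, because $e=O(\Lambda)$ and $X$ has bounded fourth moments. Since $\|e^{FT}\|\le1/2$, iteration over the blocks yields $\sup_t\|Z(t)\|_{L^2}=o(1)$. By (12), $\mathcal E<D$ for small $h$.

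On a good block, sensor $i$ sends at most $hW|\hat u_i|/(\sqrt h\theta)+O(\Lambda)$ packets per window, and $\hat u=u(t)+CZ(t)+o(1)$. The other blocks contribute negligibly to the rate. Hence
$$\mathcal C\le\frac{J(D)+\eta+o(1)}{\sqrt h\,\theta}+O(\Lambda^3).$$
Since $\eta$ was arbitrary, the upper bound follows. The constant in the bound $\|e\|=O(\Lambda)$ depends only on (2) and (6), so that bound persists when $\eta$ tends to zero slowly with $h$. This proves Theorem 2. ∎

### 4.4 Evaluation of the limit

Let
$$\operatorname{Daw}(t)=e^{-t^2}\int_0^te^{\tau^2}d\tau$$
be Dawson's integral, and let $\omega=0.9241\ldots$ be its maximizer on $(0,\infty)$. From $\operatorname{Daw}'=1-2t\operatorname{Daw}$, we get $\operatorname{Daw}(\omega)=1/(2\omega)$. The function is increasing on $[0,\omega]$, and concave there because $\operatorname{Daw}''=-2\operatorname{Daw}-2t\operatorname{Daw}'$.

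**Lemma 2.** Let $M\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{n\times N}$. Suppose $f\in\mathbb C^n$ satisfies $f^*M=\lambda f^*$, $a=\operatorname{Re}\lambda>0$, and $\|f^*H\|=1$. Then there is a function $\varphi\ge0$ with bounded gradient and bounded Lipschitz Hessian such that, for all $x$ and $i$,
$$\nabla\varphi^{\mathsf T}Mx+\tfrac12\operatorname{tr}(H^{\mathsf T}\nabla^2\varphi\,H)\ge\omega\sqrt a,\qquad|\nabla\varphi^{\mathsf T}H_i|\le|f^*H_i|.\tag{14}$$

*Proof.* Let $\rho_0=\omega/\sqrt a$. Define $\psi(0)=0$ and
$$\psi'(\rho)=\begin{cases}2\omega\operatorname{Daw}(\sqrt a\rho),&0\le\rho\le\rho_0,\\1,&\rho>\rho_0.\end{cases}$$
Then $0\le\psi'\le1$, the function $\psi'$ is concave, $\psi''$ is Lipschitz, and
$$a\rho\psi'(\rho)+\tfrac12\psi''(\rho)=\max\{\omega\sqrt a,\;a\rho\}.\tag{15}$$

Take $\varphi(x)=\psi(|f^*x|)$. It is smooth near $f^*x=0$, because $\psi$ is given there by an even power series. With $\rho=|f^*x|$, the drift term in (14) equals $a\rho\psi'(\rho)$.

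The Hessian of $\psi(|\cdot|)$ on $\mathbb C\cong\mathbb R^2$ has eigenvalues $\psi''$ and $\psi'/\rho$. By concavity, $\psi'/\rho\ge\psi''$, so the trace in (14) is at least $\psi''$. Equation (15) gives the first inequality, and $\psi'\le1$ gives the second. ∎

Suppose $f^*A=\lambda f^*$ with $f\ne0$ and $\operatorname{Re}\lambda>0$. Then $f^*L\ne0$, since otherwise $\lambda$ would be an eigenvalue of $F$. Define
$$G=\frac{\max_i|f^*L_i|}{\|f^*L\|}\in[N^{-1/2},1].$$

**Theorem 3.**

(a) If $L\neq0$, there are $c_1,c_2>0$ such that $c_1/\sqrt D\le J(D)\le c_2/\sqrt D$ for all sufficiently small $D$.

(b) If $A$ has an eigenvalue with real part $a>0$, then $J(D)\ge\omega\sqrt a/G$ for every $D$.

(c) If that eigenvalue is real and simple, and all other eigenvalues have negative real part, then $J(D)=\omega\sqrt a/G$ for all sufficiently large $D$.

*Proof.* Write $\mathcal A\varphi=\nabla\varphi^{\mathsf T}Ax+\frac12\operatorname{tr}(L^{\mathsf T}\nabla^2\varphi L)$. For $\varphi\in C^2$ with bounded gradient and Hessian, Itô's formula gives
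$$\mathbb E\int_0^T\nabla\varphi(X)^{\mathsf T}Lu\,dt=\mathbb E\int_0^T\mathcal A\varphi(X)\,dt-\mathbb E\varphi(X(T))+\varphi(0).\tag{16}$$
For a feasible control, $\mathbb E\|X(T)\|^2$ is bounded along some sequence $T\to\infty$. Along this sequence, the last two terms vanish after division by $T$.

(a) Choose a real $f$ with $\|L^{\mathsf T}f\|=1$. Put $\zeta=\|f\|\sqrt D$ and $\varphi(x)=(\zeta^2+(f^{\mathsf T}x)^2)^{1/2}$. Then $|\nabla\varphi^{\mathsf T}L_i|\le1$ and
$$\mathcal A\varphi\ge\frac{\zeta^2}{2(\zeta^2+(f^{\mathsf T}x)^2)^{3/2}}-\|A^{\mathsf T}f\|\,\|x\|.$$
The first term is convex and decreasing in $(f^{\mathsf T}x)^2$. Jensen's inequality and (16) yield
$$J(D)\ge2^{-5/2}/\zeta-\|A^{\mathsf T}f\|\sqrt D.$$
The upper bound is (10).

(b) Normalize $\|f^*L\|=1$, and apply (16) to the function from Lemma 2 with $(M,H)=(A,L)$.

(c) Take $f$ real, with $g=f^{\mathsf T}L$ of unit norm and, after relabeling, $|g_1|=G$. Let $z=f^{\mathsf T}X$. For $m\ge2a$, use
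$$u_1=\frac m{g_1}\operatorname{sign}(z)\,(|z|-\rho_0)_+,\qquad u_i=0\quad(i\ge2).$$
Then $z$ is an ergodic scalar diffusion with bounded moments. Its stationary density is proportional to $\exp(az^2-m(|z|-\rho_0)_+^2)$.

By (15) and (16), $G\langle|u_1|\rangle$ equals the stationary mean of $\max\{\omega\sqrt a,a|z|\}$. By dominated convergence, this tends to $\omega\sqrt a$ as $m\to\infty$, and $\langle z^2\rangle$ stays bounded.

The remaining component $Y=X-L_1z/g_1$ lies in $\ker f^{\mathsf T}$ and satisfies
$$dY=AY\,dt+(A-aI)L_1\frac z{g_1}\,dt+\Big(L-\frac{L_1g}{g_1}\Big)dB .$$
Since $A$ is Hurwitz on $\ker f^{\mathsf T}$, the average $\langle\|X\|^2\rangle$ is bounded uniformly in $m$. For every $D$ above this bound, $J(D)\le\omega\sqrt a/G$. ∎

A guarantee $\|e\|\le\varepsilon$ implies $\mathcal E\le\varepsilon^2$. By Theorems 2 and 3(a), the rate in Theorem 1 is therefore optimal up to a plant-dependent factor, for $L\ne0$ and all small $\varepsilon$.

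## 5 Measurement-based Triggering

We now compare these limits with the trigger of Trimpe (2015),
$$\gamma_i(k)=1\iff|r_i(k)|\ge\delta_i=\alpha_i\sigma_i.\tag{17}$$
The thresholds are constant in time, but may depend on $h$.

### 5.1 Effective gain

Define
$$\pi(\alpha)=\mathbb P(|\xi|\ge\alpha),\qquad\kappa(\alpha)=\mathbb E[\xi^2;|\xi|\ge\alpha]=\mathbb P(\chi^2_3\ge\alpha^2).$$
Expanding the factor $e^{xy}$ in the density of $\mathcal N(y,1)$ gives
$$\mathbb E[\xi+y;\,|\xi+y|\ge\alpha]=y\sum_{j\ge0}e^{-y^2/2}\frac{(y^2/2)^j}{j!}\,\mathbb P(\chi^2_{3+2j}\ge\alpha^2).$$
Let $\mathbb E_{k-1}$ denote expectation given the data up to time $k-1$. It follows that
$$\mathbb E_{k-1}[\gamma_ir_i]=\kappa_i(k)\mu_i(k),\qquad\kappa(\alpha_i)\le\kappa_i(k)\le\min\Big\{1,\;\kappa(\alpha_i)+\frac{\mu_i(k)^2}{2\sigma_i^2}\Big\}.\tag{18}$$
While the error is small compared with the sensor noise, (17) thus acts on average as a reduction of the $i$th gain by the factor $\kappa(\alpha_i)$.

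### 5.2 Critical transmit fraction

Let $\alpha^*=1.538\ldots$ solve $\kappa(\alpha^*)=1/2$, and put $p^*=\pi(\alpha^*)=0.124\ldots$. Write $p_i=\langle\gamma_i\rangle$.

**Theorem 4.** Consider the trigger (17) as $h\to0$.

(a) If all $\alpha_i$ equal a fixed $\alpha<\alpha^*$, then $\mathcal E=O(1)$ and $p_i\to\pi(\alpha)$ for every $i$.

(b) If $A$ has an eigenvalue with positive real part, there is $p_0>0$ such that every choice of thresholds with $\mathcal E=O(1)$ satisfies $\liminf_{h\to0}\max_ip_i\ge p_0$.

(c) If in addition $Q=0$, every such choice satisfies
$$\liminf_{h\to0}\sum_i\frac{C_iL_i}{\operatorname{tr}(CL)}\,p_i\ge p^*.$$
The weights are nonnegative and sum to one, so (b) holds with $p_0=p^*$.

*Proof.* If $\mathcal E=O(1)$, then $\|e\|>h^{-1/4}$ during an average fraction $O(\sqrt h)$ of the steps. At the other steps, the conditional law of $\sqrt h\,r$ tends to $\mathcal N(0,I)$ uniformly. Hence
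$$p_i=\pi(\alpha_i)+o(1).\tag{19}$$

(a) Let $\mathcal T(z)=CA_h(zI-\Phi)^{-1}L_h$. By (4), $\mu=\mathcal T(I-\Gamma)r$. In the centralized filter, $I-\mathcal T$ is the transfer function from $w$ to $\nu$. Since $\nu$ is white and $v$ is independent of $w$,
$$(I-\mathcal T)(I-\mathcal T)^*/h\preceq\Sigma$$
on the unit circle. Thus $I-\mathcal T$ has $\ell^2$ gain at most $1+O(h)$.

Split $(I-\Gamma)r=\bar r+\tilde r$, where $\bar r_i=(1-\kappa_i(k))\mu_i$ is the conditional mean. Both terms are bounded by $ch^{-1/2}$, and $\tilde r$ is a martingale difference sequence. The response of $e$ to $\tilde r$ therefore has second moment at most
$$c\sum_{j\ge0}e^{-jh/c}\,h^2/h=O(1).$$
From $\mu-\bar r=\mathcal T\tilde r-(I-\mathcal T)\bar r$ and (18), we obtain
$$\kappa(\alpha)\|\mu\|_{\rm rms}\le O(1)+(1+O(h))(1-\kappa(\alpha))\|\mu\|_{\rm rms}.$$
Since $\kappa(\alpha)>1/2$, both $\|\mu\|_{\rm rms}$ and $\|\bar r\|_{\rm rms}$ are $O(1)$. The gain from $\bar r$ to $e$ is $O(1)$ by (2). Hence $\mathcal E=O(1)$, and (19) applies.

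(b) Pass to a subsequence on which each $\alpha_i$ converges in $[0,\infty]$, and let $\kappa_i=\lim\kappa(\alpha_i)$. We claim that
$$A_\kappa=A-\sum_i\kappa_iL_iC_i$$
has no eigenvalue with positive real part.

Suppose $f^*A_\kappa=\lambda f^*$ with $f\neq0$ and $a=\operatorname{Re}\lambda>0$. Put $H=L\operatorname{diag}(\sqrt{1-\kappa_i})$. If $f^*H=0$, then $f^*F=\lambda f^*$, contrary to Assumption 1. We can therefore normalize $f$ and take $\varphi$ from Lemma 2 with $M=A_\kappa$.

Write $e=e(k-1)$ and $\Delta=e(k)-e$. If $\|e\|\le h^{-1/4}$, then (4) and (18) give, uniformly,
$$\mathbb E_{k-1}\Delta=h\big(A_\kappa e+o(1)\|e\|\big),$$
$$\mathbb E_{k-1}\Delta\Delta^{\mathsf T}=h\big(HH^{\mathsf T}+o(1)\big),\qquad\mathbb E_{k-1}\|\Delta\|^3=O(h^{3/2}).$$
If $\|e\|>h^{-1/4}$, then
$$\|\mathbb E_{k-1}\Delta\|+\mathbb E_{k-1}\|\Delta\|^2\le ch^{5/4}\|e\|^2,\qquad 1\le h^{1/2}\|e\|^2.$$
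In both cases, Taylor's formula and (14) imply
$$\mathbb E_{k-1}\varphi(e(k))-\varphi(e)\ge h\big(\omega\sqrt a-o(1)(1+\|e\|^2)\big).$$
Since $\mathcal E=O(1)$, summation shows that $\mathbb E\varphi(e(k))$ grows at least linearly in $k$ when $h$ is small. As $\varphi$ is Lipschitz, this contradicts $\mathcal E<\infty$ and proves the claim.

The set of $\kappa\in[0,1]^N$ with the claimed property is closed and does not contain $0$. Together with (19), this proves (b).

(c) For $Q=0$, the Riccati equation gives $AP=-PF^{\mathsf T}$. Hence $\mathcal U=\operatorname{range}P$ is invariant under $A$. It contains every $L_i$, so it is also invariant under $A_\kappa$.

Multiplying the Riccati equation by the pseudoinverse of $P$ and taking traces gives $\operatorname{tr}(A|_{\mathcal U})=\frac12\operatorname{tr}(CL)$. By the claim in (b),
$$0\ge\operatorname{tr}(A_\kappa|_{\mathcal U})=\sum_i\big(\tfrac12-\kappa_i\big)C_iL_i .$$
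Here $C_iL_i=C_iPC_i^{\mathsf T}\ge0$, and the sum of these numbers is positive because $L\ne0$. The weighted mean of the $\kappa_i$ is therefore at least $1/2$.

Finally, $\kappa$ is an increasing concave function of $\pi$, since $d\kappa/d\pi=\alpha^2$ decreases with $\pi$. Jensen's inequality and (19) complete the proof. ∎

**Remark 2.** The constant $p^*$ also governs small process noise. If $A$ has no imaginary-axis eigenvalue, then $L$ depends continuously on $Q$ at $Q=0$. The eigenvalue condition on $A_\kappa$ is closed, so $p_0$ can be taken arbitrarily close to $p^*$ for all sufficiently small $Q$.

## 6 Illustrative Example

Consider a scalar plant with $A=a>0$ and $Q=0$, observed by $N$ identical sensors with $C_i=1/\sqrt N$. The total information is independent of $N$. We have $P=2a$, $L_i=2a/\sqrt N$, and $G=1/\sqrt N$.

For a sufficiently large fixed tolerance $D$, Theorems 2 and 3(c) give
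$$\mathcal C^*(h,D)\sim\omega\sqrt{\frac{aN}{h\ln(1/h)}} .$$
Spreading the same information over $N$ sensors thus multiplies the minimal traffic by $\sqrt N$.

With the trigger (17), Theorem 4 shows that bounded error requires
$$\mathcal C\ge(p^*-o(1))\,\frac Nh ,$$
and that $p^*$ cannot be replaced by a larger constant. Tuning the thresholds therefore saves at most 87.6% of the packets in the limit. For the trigger (7), the saved fraction tends to one.

## 7 Concluding Remarks

For fast-sampled Kalman filters, emulation-based estimation has two separate limits on unstable plants. The first comes from the symmetric innovation threshold, which acts as a gain reduction and requires a fixed fraction of the samples. A one-sided trigger removes this limit and retains a worst-case error bound. The second comes from keeping the centralized gain and sending raw measurements. It forces a packet rate of order $1/\sqrt{h\ln(1/h)}$, which no trigger can remove.

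The results are asymptotic, and the parameters $\theta$ and $W$ were chosen to keep the proofs short rather than to suit a particular sampling time. The exact constant is established for the mean-square criterion. For a fixed worst-case tolerance, we have determined only the order. Non-Gaussian noise, other observer gains, and lossy networks are not covered.
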